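# Exact maximum likelihood for exponential Hawkes processes with inhibition: a sharp threshold at $2d/\log d$ events under Poisson inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hawkes processes with inhibition describe networks in which an event can make later events more or less likely. For exponential kernels, Bonnet, Martinez Herrera and Sangnier computed the likelihood exactly and used its maximiser to infer the connections between 223 neurons. In this paper, we determine how large the dimension can be before this estimator degenerates. We consider a neuron with a refractory period, a positive firing rate and irregular interspike intervals. It is observed up to its $n$-th spike, together with $d$ Poisson processes of equal rate that are independent of it and of each other, and the model is fitted with a bounded decay rate. We prove that a sharp transition occurs at $n=2d/\log d$. Above it, the maximisers form a non-empty compact set with probability tending to one. Below it, they form an unbounded set, any fixed finite family of cross-interaction coefficients can be given arbitrary values at a maximiser, and the likelihood conditional on the first event is unbounded. By comparison, the usual approximated likelihood is unbounded as soon as $d-n\to\infty$.

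## 1 Introduction

The multivariate Hawkes process (Hawkes, 1971) models several types of events whose rates depend on the past. Its non-linear version (Brémaud and Massoulié, 1996) allows negative interactions, which are needed in neuroscience. A common choice is to define the intensity as the positive part of a linear function of past events.

For exponential kernels with one decay rate per receiving process, Bonnet, Martinez Herrera and Sangnier (2022) obtained the log-likelihood in closed form. Their procedure maximises it without a penalty, and then selects a graph from the estimated coefficients. They apply it to 223 neurons, the least active of which has 54 recorded events. Some components are therefore fitted with more parameters than events.

This is not necessarily hopeless, since the exact likelihood also uses the periods during which a neuron is silent. The question is how many parameters these silences can constrain.

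In this paper, we answer this question for a refractory and irregular neuron recorded together with $d$ independent Poisson processes, when the decay rate is bounded. Each spike constrains $\frac12\log d$ parameters, to first order. With more than $2d/\log d$ spikes, the set of maximisers is non-empty and compact. With fewer, inhibition can switch the intensity off everywhere except at the very beginning and just before each spike. The likelihood then fails to determine even the sign of a given cross-interaction. Thus exact computation gains a logarithmic factor over the rule of one event per parameter, and it cannot gain more.

Section 2 presents the model and reviews related work. Section 3 states the results and illustrates their conditions. Section 4 discusses their scope. The proofs are in the appendices.

## 2 The multivariate Hawkes model

### 2.1 Definition

Let $N=(N^0,N^1,\dots,N^d)$ be a point process on $(0,\infty)$ with empty past. The log-likelihood of the exponential model is a sum over components with separate parameters, so we study the component $N^0$. We call its event times $\tau_1<\tau_2<\cdots$ *spikes*, and we call $N^1,\dots,N^d$ *inputs*. We set $\tau_0=0$ and $\Delta_k=\tau_k-\tau_{k-1}$. The process is observed up to $T=\tau_n$, with $n\ge1$, and $T_{(1)}$ denotes its first event of any type.

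For $\beta>0$ and $\theta=(\mu,\alpha_0,\dots,\alpha_d)$ in $\Theta=[0,\infty)\times\mathbb R^{d+1}$, the underlying intensity and the conditional intensity are
$$\lambda^\star_\theta(t)=\mu+\sum_{j=0}^d\alpha_j\int_{(0,t)}e^{-\beta(t-s)}\,dN^j(s),\qquad \lambda_\theta(t)=\lambda^\star_\theta(t)^+ .$$
Both are left-continuous, and their dependence on $\beta$ is implicit. With the convention $\log0=-\infty$, we consider
$$\ell(\theta,\beta)=\sum_{k=1}^n\log\lambda_\theta(\tau_k)-\int_0^T\lambda_\theta(t)\,dt,\qquad \ell^\circ(\theta,\beta)=\ell(\theta,\beta)+\mu T_{(1)} .$$
The function $\ell$ is the exact log-likelihood of Bonnet et al. (2022). When $T_{(1)}<\tau_1$, the function $\ell^\circ$ is the log-likelihood conditional on the first event.

**Remark 2.1.** We allow $\mu=0$ so that, for a given $\beta$, the only obstruction to the existence of a maximiser is an escape to infinity.

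### 2.2 Related work

The exact likelihood was derived by Bonnet et al. (2021, 2022) and extended to variable length memory by Quayle et al. (2025). In fixed dimension, Sulem et al. (2024) study Bayesian estimation of non-linear Hawkes processes, and Davis and Kresin (2026) prove asymptotic normality of the maximum likelihood estimator for compact memory and smooth positive links. In growing dimension, Linkerhägner et al. (2026) study the observation time needed to recover sparse excitatory networks. We know of no earlier threshold for the existence of the exact estimator with inhibition.

Such thresholds are known for logistic regression (Candès and Sur, 2020), Cox regression (Ye et al., 2022) and, up to constants, Poisson regression (Lerasle and Roche, 2026). These works consider independent Gaussian covariate vectors, and the critical sample size is proportional to the dimension. Here the covariates form a path in continuous time, which changes the order of the threshold.

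Two works are closer to the underlying geometry. Memmesheimer et al. (2014) ask when an integrate-and-fire neuron can reach its threshold at prescribed times and at no others. For synaptic potentials with a positive rise time, they find a capacity proportional to the number of synapses, by methods of statistical physics. Kabluchko and Marynych (2022) obtain thresholds for the expected face numbers of convex hulls of random walks. These are governed by the quantity $k\log(m/k)$, for $k$ vertices and $m\gg k$ steps. Our logarithm has the same origin. Their exact formulas require exchangeable increments in general position, and both properties fail here.

Our proof uses the Gaussian theory of Gordon (1988) and Amelunxen et al. (2014). We pass to Poisson variables by Lindeberg's method, following Chatterjee (2006), Korada and Montanari (2011), Oymak and Tromp (2018) and Montanari and Saeed (2022). This yields only approximate solutions, and it does not apply to the last events before a spike. Much of our work consists in satisfying all constraints exactly.

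## 3 Existence of the estimator

### 3.1 Introductory example

Take $d=2$. Suppose that $N^1$, $N^2$ and $N^0$ have one event each, at times $1$, $2$ and $3$ respectively. Subtract $s>0$ from $\alpha_1$ and add $se^{-\beta}$ to $\alpha_2$. This lowers $\lambda^\star_\theta$ on $(1,2]$ and leaves it unchanged elsewhere. The likelihood therefore never decreases as $s\to\infty$.

In a long recording, each input fires many times, and the same coefficients must produce this cancellation before every spike. We now study when this is possible.

### 3.2 Flat directions and interpolation

Assume that $T_{(1)}<\tau_1$. Let $S_k$ be the last event of $N$ before $\tau_k$, and let
$$U=(T_{(1)},T]\setminus\bigcup_{k=1}^n(S_k,\tau_k].$$

A *flat direction at $\beta$* is a non-zero $\theta\in\Theta$ such that $\lambda^\star_\theta\le0$ on $(T_{(1)},T]$ and $\lambda_\theta^\star(\tau_k)=0$ for all $k\le n$. We say that the data are *interpolable at $\beta$* if:

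- **(I1)** there is a flat direction with $\mu=0$ whose underlying intensity is negative on $U$;
- **(I2)** the linear map $\alpha\mapsto(\lambda^\star_{(0,\alpha)}(\tau_k))_{k\le n}$ is onto $\mathbb R^n$.

**Lemma 3.1.** *Assume that $T_{(1)}<\tau_1$.*

1. *Let $\mathcal B\subset(0,\infty)$ be compact. If there is no flat direction at any $\beta\in\mathcal B$, then $\ell$ and $\ell^\circ$ have compact superlevel sets in $\Theta\times\mathcal B$.*
2. *If the data are interpolable at $\beta$, then $\sup_\Theta\ell^\circ(\cdot,\beta)=+\infty$. Moreover, the maximisers of $\ell(\cdot,\beta)$ form a non-empty unbounded set, and each of them satisfies $\lambda_\theta=0$ on $U$.*

### 3.3 The threshold

**Assumption 1.** The inputs are independent Poisson processes with unit rate, independent of $N^0$.

Any common rate reduces to this case by a change of time unit.

**Assumption 2.** The law of $N^0$ does not depend on $d$, and almost surely:

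- **(a)** $\inf_k\Delta_k>0$;
- **(b)** $\sup_k\tau_k/k<\infty$;
- **(c)** there are two disjoint compact intervals, each of which contains $\Delta_k$ for a set of indices $k$ of positive lower density.

From now on $n=n_d$ is deterministic, and "with high probability" means with probability tending to one as $d\to\infty$. We fix an arbitrary $B>0$.

**Proposition 3.1.** *Grant Assumptions 1, 2(a) and 2(b). If $\limsup n\log d/d<2$, then with high probability the data are interpolable at every $\beta\in(0,B]$.*

**Proposition 3.2.** *Grant Assumptions 1 and 2. If $\liminf n\log d/d>2$, then with high probability there is no flat direction at any $\beta\in(0,B]$.*

Since $T_{(1)}<\tau_1$ with high probability, Lemma 3.1 gives the main result.

**Theorem 3.1 (Sharp threshold).** *Grant Assumptions 1 and 2.*

1. *If $\limsup n\log d/d<2$, then with high probability the following holds for every $\beta\in(0,B]$. The function $\ell^\circ(\cdot,\beta)$ is unbounded above. The maximisers of $\ell(\cdot,\beta)$ form a non-empty unbounded set, and their intensities all vanish on $U$.*
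2. *If $\liminf n\log d/d>2$, then with high probability the following holds for every non-empty compact $\mathcal B\subset(0,B]$. The maximisers of $\ell$ on $\Theta\times\mathcal B$ form a non-empty compact set, and so do those of $\ell^\circ$.*

The complement of $U$ in $(0,T]$ has expected length at most $(n+1)/d$. Below the threshold, the fitted intensity is therefore supported on a set whose total length tends to zero, however long the recording. The estimated graph is affected as follows.

**Corollary 3.1.** *Under the assumptions of Proposition 3.1, let $J\subset\{1,\dots,d\}$ be deterministic, with $|J|=o(\log d)$. With high probability, for every $\beta\in(0,B]$ and every $x\in\mathbb R^J$, some maximiser of $\ell(\cdot,\beta)$ satisfies $(\alpha_j)_{j\in J}=x$.*

In other words, the profile likelihood of these coefficients is exactly constant.

**Remark 3.1.** The constant has a simple informal explanation. Read backwards from a spike, a flat direction defines a walk with a number of steps of order $d$, which must stay non-negative. For Gaussian steps, this constraint uses about $\frac12\log d$ dimensions. No comparable cost arises just after a spike, because $\alpha_0<0$ moves the underlying intensity away from zero. The threshold is the solution of $\frac n2\log d=d$.

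### 3.4 On the conditions

The assumptions hold in a correctly specified model.

**Example 1.** Let $N^0$ be a univariate exponential Hawkes process with parameters $\mu_*,\beta_*>0$ and $\alpha_*<-\mu_*$. Its underlying intensity lies in $(0,\mu_*]$ at a spike. At time $u$ after this spike, and before the next one, it therefore lies between
$$\mu_*+(\alpha_*-\mu_*)e^{-\beta_*u}\quad\text{and}\quad\mu_*+\alpha_*e^{-\beta_*u}.$$
The upper bound is negative for $u<\beta_*^{-1}\log(-\alpha_*/\mu_*)$, which gives (a). The intensity is at most $\mu_*$, and it is at least $\mu_*/2$ once $u$ exceeds a constant $u_*$. Given the past, the next interval thus has a bounded second moment, and it falls in each of $[u_*,u_*+1]$ and $[u_*+2,u_*+3]$ with probability bounded below. The strong law for martingale differences gives (b) and (c).

**Remark 3.2.** The neuron $N^0$ may also be driven by other observed processes. Including them in the model preserves flat directions, since their coefficients can be set to zero. Below the threshold, $\ell^\circ$ then remains unbounded, and so does every non-empty superlevel set of $\ell(\cdot,\beta)$.

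### 3.5 Comparison with the approximated likelihood

Bonnet et al. (2022) compare their method with the approximation of Lemonnier and Vayatis (2014). Its criterion $\ell^{\mathrm{app}}$ is obtained from $\ell$ by integrating $\lambda_\theta^\star$ instead of $\lambda_\theta$.

**Proposition 3.3.** *Grant Assumptions 1 and 2(a), and fix $\beta>0$. If $d-n\to\infty$, then with high probability $\sup_\Theta\ell^{\mathrm{app}}(\cdot,\beta)=+\infty$.*

Under Assumptions 1 and 2, and for a fixed decay rate, the exact estimator therefore exists throughout the range $(2+\varepsilon)d/\log d\le n\le(1-\varepsilon)d$, while the approximated one does not.

## 4 Discussion

We located the point at which unpenalised exact maximum likelihood degenerates. Below it, a better optimiser cannot help, and a graph selected from the maximiser depends on which maximiser is returned. A penalty or a constraint is then needed before selection.

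For 222 inputs, $2d/\log d$ is about 82, which exceeds the number of events of the least active neuron in Bonnet et al. (2022). This comparison is only indicative. Our error terms decay slowly, and recorded neurons are not independent Poisson processes.

The results have two further limitations. They concern existence, and we make no claim of consistency above the threshold. Also, the second part of Theorem 3.1 does not cover decay rates that grow with $d$. Extending the threshold to interacting inputs is a natural next step.

## References

- Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.
- Bonnet, A., Martinez Herrera, M. and Sangnier, M. (2021). Maximum likelihood estimation for Hawkes processes with self-excitation or inhibition. arXiv:2103.05299.
- Bonnet, A., Martinez Herrera, M. and Sangnier, M. (2022). Inference of multivariate exponential Hawkes processes with inhibition and application to neuronal activity. arXiv:2205.04107.
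- Brémaud, P. and Massoulié, L. (1996). Stability of nonlinear Hawkes processes. *Ann. Probab.* 24.
- Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- Davis, L. and Kresin, C. (2026). Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730.
- Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.
- Kabluchko, Z. and Marynych, A. (2022). Lah distribution: Stirling numbers, records on compositions, and convex hulls of high-dimensional random walks. arXiv:2105.11365.
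- Korada, S. B. and Montanari, A. (2011). Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inform. Theory* 57.
- Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lemonnier, R. and Vayatis, N. (2014). Nonparametric Markovian learning of triggering kernels for mutually exciting and mutually inhibiting multivariate Hawkes processes. *ECML PKDD*.
- Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.
- Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026). On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400.
- Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4.
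- Memmesheimer, R.-M., Rubin, R., Ölveczky, B. P. and Sompolinsky, H. (2014). Learning precisely timed spikes. *Neuron* 82.
- Montanari, A. and Saeed, B. (2022). Universality of empirical risk minimization. *COLT*.
- Oymak, S. and Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. *Information and Inference* 7.
- Quayle, S., Bonnet, A. and Sangnier, M. (2025). Hawkes processes with variable length memory: existence, inference and application to neuronal activity. arXiv:2507.22867.
- Sulem, D., Rivoirard, V. and Rousseau, J. (2024). Bayesian estimation of nonlinear Hawkes processes. *Bernoulli* 30.
- Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
- Ye, H., Zhang, X. and Zhou, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

## Appendix A. Proofs of Lemma 3.1 and Corollary 3.1

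*Proof of Lemma 3.1.* **1.** Superlevel sets are closed and $\ell\le\ell^\circ$, so it suffices to bound those of $\ell^\circ$. Suppose that $\ell^\circ(\theta_m,\beta_m)$ is bounded below and $\|\theta_m\|\to\infty$. Then $\lambda^\star_{\theta_m}(\tau_k)>0$ for all $k$, and
$$\int_{T_{(1)}}^T\lambda_{\theta_m}=O(\log\|\theta_m\|).$$
Let $(\theta,\beta)$ be a limit point of $(\theta_m/\|\theta_m\|,\beta_m)$. It satisfies $\lambda^\star_\theta(\tau_k)\ge0$ and $\int_{T_{(1)}}^T\lambda_\theta=0$. By left-continuity, $\theta$ is a flat direction at $\beta$, a contradiction.

**2.** If all $y_k=\lambda^\star_\theta(\tau_k)$ are positive, then $\ell(\theta,\beta)=\Psi(\mu,y)-\int_U\lambda_\theta$, where
$$\Psi(\mu,y)=\sum_k\log y_k-\Big[\mu T_{(1)}+\sum_k\int_0^{\tau_k-S_k}\big(\mu+(y_k-\mu)e^{\beta u}\big)^+du\Big].$$
The bracket is continuous, positively homogeneous and positive on $[0,\infty)^{n+1}\setminus\{0\}$. Hence $\Psi$ attains its maximum.

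By (I2), every pair $(\mu,y)$ comes from some $\theta$. The direction in (I1) has an underlying intensity that is a negative exponential on each of finitely many intervals forming $U$. Adding any sufficiently large multiple of it preserves $(\mu,y)$ and makes $\lambda_\theta$ vanish on $U$. Thus $\max\ell=\max\Psi$, and the assertions on $\ell$ follow.

Finally, take $y_k=\sqrt\mu$ with $\mu\to\infty$. Each integral in $\Psi$ is at most $\mu/(2\beta(\mu-\sqrt\mu))$. The corresponding value of $\ell^\circ$ is $\frac n2\log\mu-O(1)$, which tends to infinity. ∎

*Proof of Corollary 3.1.* Apply Proposition 3.1 to the inputs outside $J$. The probability that $T_{(1)}$ or some $S_k$ has its type in $J$ is at most $(n+1)|J|/d\to0$. Outside this event, removing these inputs does not change $U$. The construction above then works with $(\alpha_j)_{j\in J}$ held equal to $x$. ∎

## Appendix B. Preliminary results

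In the remaining appendices we condition on $N^0$. The unconditional statements follow by dominated convergence. We fix $a>0$ with $a\le\min(1/2,\tau_1/4)$ and $a\le\Delta_k$ for all $k$.

Interpolability is preserved when $n$ decreases, and the absence of flat directions is preserved when $n$ increases. In Appendices C and D we may therefore take $n=\lfloor\kappa d/\log d\rfloor$, with $0<\kappa<2$ and $\kappa>2$ respectively. Constants $c,C>0$ may depend on $\kappa$, $B$ and $(\tau_k)$, but not on $d$ or $\beta$.

We write $\mathrm{polylog}$ for a quantity bounded by a fixed power of $\log d$. A quantity is *negligible*, written $\varepsilon_d$, if it is $O((\log d)^{-r})$ for every $r$. Both symbols may change value from line to line. We set
$$L=\exp\big((\log d)^{1/4}\big),\qquad u_0=L/d .$$
Thus $L=d^{o(1)}$, and every negative power of $L$ is negligible. The letters $\gamma,\gamma'$ denote independent standard Gaussian vectors, and $\|\cdot\|$ is the Euclidean or operator norm.

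Besides standard concentration and maximal inequalities, we use three known facts.

**(F1)** (Gordon, 1988; in this form, Thrampoulidis et al., 2014, Theorem II.1.) Let $G$ be a standard Gaussian matrix, $V$ a compact set and $\psi$ a continuous function. Then
$$\mathbb P\Big(\min_{\|u\|=1}\max_{x\in V}\,[\langle u,Gx\rangle+\psi(u)]<0\Big)\le2\,\mathbb P\Big(\min_{\|u\|=1}\max_{x\in V}\,[\langle\gamma,x\rangle+\|x\|\langle\gamma',u\rangle+\psi(u)]\le0\Big).$$

**(F2)** (Amelunxen et al., 2014.) The projection of $\gamma\in\mathbb R^M$ on the cone $\{x_1\ge\dots\ge x_M\ge0\}$ has expected squared norm $H_M/2$, where $H_M=\sum_{i\le M}1/i$. By Moreau's decomposition, $H_M/2$ is also the expected squared distance from $\gamma$ to the cone of vectors with non-negative partial sums.

**(F3)** (Symmetrisation and contraction; Ledoux and Talagrand, 1991.) Let $(X_j(g))_{g\in\mathcal F}$ be independent integrable processes and let $\epsilon_j$ be independent uniform signs. Then
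$$\mathbb E\sup_g\Big|\sum_j\big(|X_j(g)|-\mathbb E|X_j(g)|\big)\Big|\le4\,\mathbb E\sup_g\Big|\sum_j\epsilon_jX_j(g)\Big|.$$

**Lemma B.1.** *Let $\Pi$ be a Poisson process with finite intensity measure $\nu$. Let $g,z$ be bounded real functions with $\|z\|_\infty\le1$ and $\|z\|_{L^2(\nu)}\le1$. Then*
$$\Big|\int gz\,d\nu\Big|\le3\,\mathbb E\Big|\int g\,d(\Pi-\nu)\Big|\le6\,\mathbb E\Big|\int g\,d\Pi\Big|.$$

*Proof.* Set $\zeta=\arcsin z$ and $X=\exp(i\int\zeta\,d\Pi)$. Mecke's formula gives
$$\mathbb E\Big[X\int g\,d(\Pi-\nu)\Big]=\mathbb E[X]\int g\,(e^{i\zeta}-1)\,d\nu .$$
The last integral has imaginary part $\int gz\,d\nu$. Since $1-\cos\zeta\le z^2$, we have $|\mathbb EX|=\exp(-\int(1-\cos\zeta)\,d\nu)\ge e^{-1}$. This proves the first inequality. The second follows from Jensen's inequality. ∎

**Lemma B.2.** *Suppose that $p/d$, $q/d$ and $K\ge1$ are at most $\mathrm{polylog}$. Let $A$ be a $q\times p$ matrix of independent standardised Poisson variables, whose parameters lie between $u_0/\mathrm{polylog}$ and $1$. Let $V\subset[-K,K]^p$ and $Y\subset[-K,K]^q$ be non-empty, compact and convex. Suppose that, outside an event of negligible probability, some $x\in V$ satisfies*
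$$\operatorname{dist}\big(\|x\|\gamma',\sqrt d\,Y\big)<\langle\gamma,x\rangle.\tag{1}$$
*Then $\Phi(A)=\min_{x\in V,y\in Y}\|d^{-1/2}Ax-y\|^2$ is at most $\varepsilon_dd$ outside an event of negligible probability.*

*Proof.* By Markov's inequality, it suffices to show that $\mathbb E\Phi(A)\le\varepsilon_dd$.

*The Gaussian case.* Apply (F1) with $\psi(u)=-\sqrt d\min_{y\in Y}\langle u,y\rangle$. If $\Phi(G)>0$, then $GV$ and $\sqrt dY$ can be strictly separated, so the first min-max is negative. Under (1), the second is positive. Hence $\mathbb P(\Phi(G)>0)$ is negligible. Evaluating at one fixed pair $(x,y)$ gives $\mathbb E\Phi(G)^2\le d^2\,\mathrm{polylog}$. By Cauchy–Schwarz, $\mathbb E\Phi(G)\le\varepsilon_dd$.

*Smoothing.* Write $r=d^{-1/2}Ax-y$. Take a $d^{-2}$-net $\mathcal N$ of $V\times Y$ in the supremum norm, with $\log|\mathcal N|\le d\,\mathrm{polylog}$. Restricting the minimum to $\mathcal N$ changes its expectation by at most
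$$2Kd^{-2}\sum_i\mathbb E\Big(1+d^{-1/2}\sum_j|A_{ij}|\Big)^2\le\mathrm{polylog}.$$
With $t=L^{1/8}$, define
$$F(A)=-t^{-1}\log\sum_{(x,y)\in\mathcal N}e^{-t\|r\|^2}.$$
This differs from the minimum over $\mathcal N$ by at most $t^{-1}\log|\mathcal N|\le\varepsilon_dd$. The same bounds hold for $G$.

*Replacement.* Let $[\cdot]$ be the average on $\mathcal N$ with weights proportional to $e^{-t\|r\|^2}$. Differentiation gives
$$|\partial_{ij}^3F|\le Ct^2K^3d^{-3/2}\big(1+[\,|r_i|^3]\big).$$
Let $[\cdot]_i$ be the average obtained by omitting $r_i^2$ from the exponent. It does not depend on row $i$. Since $e^{-tr_i^2}$ decreases with $|r_i|$, Chebyshev's association inequality gives $[\,|r_i|^3]\le[\,|r_i|^3]_i$.

A standardised Poisson variable with parameter $h\le1$ has sixth moment at most $41h^{-2}$. By Hölder's inequality, all entries of $A$ and $G$ thus have sixth moment at most $(d/L)^2\,\mathrm{polylog}$ and third absolute moment at most $(d/L)^{1/2}\,\mathrm{polylog}$.

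Replace the entries of $A$ by those of $G$, one at a time. Let $r_i^0$ be the value of $r_i$ when the current entry $(i,j)$ is set to zero. Rosenthal's inequality gives $\mathbb E|r_i^0|^3\le\mathrm{polylog}$ for each $(x,y)$, and so $\mathbb E[\,|r_i^0|^3]_i\le\mathrm{polylog}$. When the entry equals $s$, we have $|r_i|\le|r_i^0|+K|s|d^{-1/2}$. The first two moments of the entries agree, so Taylor's formula at $s=0$ bounds the effect of one replacement on $\mathbb EF$ by
$$\mathrm{polylog}\cdot t^2d^{-3/2}\big((d/L)^{1/2}+d^{-3/2}(d/L)^2\big).$$
The sum over the $pq$ entries is at most $dL^{-1/4}\,\mathrm{polylog}\le\varepsilon_dd$. ∎

## Appendix C. Proof of Proposition 3.1

In this appendix,
$$R=(\log d)^{1/4},\qquad K=(\log d)^2,\qquad\delta=(\log d)^{-14}.$$

### C.1 Reduction to blocks

Cut each $(\tau_{k-1},\tau_k]$ into equal *blocks* with lengths in $[a,2a]$. There are $O(n)$ blocks. They are of three kinds: the *initial* block, the $n$ *spike* blocks, which end at a spike, and the remaining *plain* blocks. The initial block and the spike blocks are called *critical*.

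For a block $b$ with right endpoint $t_b$, set $\varphi_b(s)=e^{-\beta(t_b-s)}\mathbf 1_b(s)$. On $b$, this function is monotone with values in $[e^{-B},1]$. For $0<u\le|b|$, set $I_b(u)=(0,u)$ and $\sigma_b=-1$ if $b$ is initial. Otherwise set $I_b(u)=[t_b-u,t_b)$ and $\sigma_b=1$. For a signed measure $W$, define
$$P_b(u;W)=\sigma_b\int_{I_b(u)}\varphi_b\,dW .$$
Integration by parts gives
$$|P_b(u;W)|\le2\sup_{u'\le u}|W(I_b(u'))|.\tag{2}$$
On a non-initial block, it also shows that $P_b(u;W)$ is an average of the values $W(I_b(u'))$, $u'\le u$.

Set $c_b=R$ on the initial block, $c_b=Re^{-\beta|b|}$ on spike blocks, and $c_b=Re^{-\beta|b|}-R$ on plain blocks. For $v\in\mathbb R^d$, let $W_v=d^{-1/2}\sum_jv_jN^j$. We look for $v$ such that:

- **(C1)** $P_b(|b|;W_v)=c_b$ for every block;
- **(C2)** on critical blocks, $P_b(u;W_v)>0$ whenever $I_b(u)$ contains an input event;
- **(C3)** on plain blocks, $P_b(u;W_v)>-R$ for all $u$.

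With high probability every block contains an input event, and these conditions then imply (I1). Indeed, take $\theta=(0,-R,v/\sqrt d)$. By (C1) and induction, $\lambda_\theta^\star$ equals $0$ at each spike and starts from $-R$ on every non-initial block. On such a block,
$$e^{-\beta u}\lambda^\star_\theta(t_b-u)=\lambda^\star_\theta(t_b)-P_b(u;W_v).$$
On the initial block, $e^{-\beta(t_b-u)}\lambda_\theta^\star(u)=-P_b(u;W_v)$. So $\lambda^\star_\theta$ is negative on $U$ and zero on each $(S_k,\tau_k]$.

### C.2 Exact correction of small errors

For a bounded function $z$ on $(0,T]$, write $\|z\|_*=\max(\|z\|_{L^2},\|z\|_\infty)$.

**Lemma C.1.** *With high probability, the following holds for every $\beta\in(0,B]$ and every bounded measurable $z$. There is $w\in\mathbb R^d$ such that $D=W_w-\sqrt d\,z(s)\,ds$ satisfies, for all $b$ and $u$,*
$$P_b(|b|;D)=0,\qquad|P_b(u;D)|\le(\log d)^2\,\|z\|_*\sqrt{u+1/d}.$$

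*Proof.* We may assume that $\|z\|_*=1$. Set $g_{b,u}=\varphi_b\mathbf 1_{I_b(u)}/\sqrt{u+1/d}$, and let $\mathcal A_\beta$ be the absolutely convex hull of these functions.

*Duality.* The requirements are closed linear constraints on $w$. Modulo the common kernel of their linear forms, finitely many of them define a compact set. It therefore suffices to satisfy each finite subfamily. By Farkas' lemma, it is enough to prove that
$$\sqrt d\,\Big|\int gz\Big|\le(\log d)^2\tag{3}$$
for every $g\in\mathcal A_\beta+\operatorname{span}(\varphi_b)$ such that $\int g\,dN^j=0$ for all $j\ge1$.

The $L^2$ projection of $g_{b,u}$ on $\varphi_b$ is a bounded multiple of $\varphi_b$, hence of $g_{b,|b|}$. We may thus write $g=g_1+\sum_be_b\varphi_b$, where $g_1\in C\mathcal A_\beta$ is orthogonal to every $\varphi_b$.

*A uniform bound.* Let $\mathcal F$ be the set of all $g_1+\sum_be_b\varphi_b$ with $\beta\le B$, $g_1\in C\mathcal A_\beta$ and $\|e\|\le d^{-1/2}(\log d)^{3/2}$. Let $\mathcal M=\sum_j\epsilon_jN^j$. Given the signs, this process has independent increments, jumps $\pm1$ at total rate $d$, and mean $\sum_j\epsilon_j$ per unit time. Doob's inequality gives
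$$\mathbb E\sup_u\mathcal M(I_b(u))^2\le Cd .$$
Bernstein's maximal inequality, on the $O(\log d)$ dyadic ranges of $u+1/d$ in each block, gives
$$\mathbb E\sup_{b,u}\frac{|\mathcal M(I_b(u))|}{\sqrt{u+1/d}}\le C\sqrt d\log d .$$
By (2) and Cauchy–Schwarz,
$$\mathbb E\sup_{g\in\mathcal F}\Big|\int g\,d\mathcal M\Big|\le C\sqrt d\log d+C(\log d)^{3/2}\sqrt n\le C\sqrt d\log d .$$
Now apply (F3) and Markov's inequality. With high probability, every $g\in\mathcal F$ annihilated by all inputs satisfies $\mathbb E|\int g\,d\Pi|\le d^{-1/2}(\log d)^{5/4}$, where the expectation is over a new unit-rate Poisson process $\Pi$. By Lemma B.1, such a $g$ satisfies
$$\sqrt d\,\Big|\int g\tilde z\Big|\le6(\log d)^{5/4}\qquad\text{whenever }\|\tilde z\|_*\le1.\tag{4}$$

*Conclusion.* Take $g$ as in (3), with its orthogonal decomposition. If $\|e\|>d^{-1/2}(\log d)^{3/2}$, scale $g$ down until equality holds, and choose $\tilde z=\sum_be_b\varphi_b/\|e\|$. The left side of (4) is then at least $c(\log d)^{3/2}$, which is impossible for large $d$. Hence $g\in\mathcal F$, and (4) implies (3). ∎

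Taking $z$ constant on each block shows that the totals $P_b(|b|;W_w)$ can be prescribed freely. This proves (I2).

### C.3 The events next to a spike

The *edge* of a critical block is $I_b(u_0)$. Let $m_{b,1},\dots,m_{b,\nu_b}$ be the types of its input events, in order of increasing $u$. Let $V$ be the set of $v\in[-K,K]^d$ such that $\sum_jv_j=0$ and
$$\sigma_b\sum_{l\le r}v_{m_{b,l}}\ge\sqrt r\qquad\text{for all critical }b\text{ and all }r\le\nu_b .$$

**Lemma C.2.** *With high probability, the events in the edges are such that all $\nu_b\le2L$ and*
$$\mathbb P_\gamma\big(\operatorname{dist}(\gamma,V)>2\sqrt d\,(\log d)^{-1/10}\big)\le\varepsilon_d .$$

*Proof.* With high probability $1\le\nu_b\le2L$ for all critical $b$. Given these numbers, the types are independent and uniform. Define
$$\omega_j=R\sum_{b\text{ spike}}\ \sum_{l\le\nu_b}l^{-1/2}\big(\mathbf 1_{m_{b,l}=j}-1/d\big),\qquad v'=\gamma+\omega .$$
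Then $\sum_j\omega_j=0$ and
$$\mathbb E\|\omega\|^2\le R^2n(1+\log2L)=O\big(d(\log d)^{-1/4}\big).$$
Bernstein's inequality gives $\|v'\|_\infty\le K/2$ with high probability.

Let $J_0$ be the set of types in the initial edge. Call a spike block *good* if the types in its edge are distinct, lie outside $J_0$, and satisfy $\sum_{l\le r}v'_{m_{b,l}}\ge2\sqrt r$ for all $r\le\nu_b$. Otherwise call it *bad*. The first two requirements fail with probability $O(L^2/d)$. Given distinct types in $b$, the sum in the third has three parts:

- The contribution of $b$ to $\omega$ is at least $R\sqrt r-o(1)$.
- The contribution of $\gamma$ is at least $-R\sqrt r/3$, except with probability $e^{-R^2/18}$.
- The other blocks contribute $R\sum_i(X_i-\mathbb EX_i)$, where the $X_i$ are independent and non-negative, with $\sum_i\mathbb EX_i^2\le Cr(\log d)^{-3/4}$.

For such variables, $\mathbb P(\sum_i(X_i-\mathbb EX_i)\le-x)\le\exp(-x^2/(2\sum_i\mathbb EX_i^2))$ (Maurer, 2003). Taking $x=\sqrt r/3$, we find that a block is bad with probability at most
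$$CL^2/d+4Le^{-c\sqrt{\log d}}\le L^{-4}.$$
So with high probability there are at most $dL^{-3}$ bad blocks.

Let $J_1=\{m_{b,1}:b\text{ spike}\}$. Two further properties hold with high probability. First, no spike edge contains two events with types in $J_0$, since this has probability $O(nL^4/d^2)$. Second, for every $r$, at most $r/3$ of the first $r$ types in the initial edge lie in $J_1$. By the maximal inequality for averages of i.i.d. variables, this fails with probability at most $3n/d$.

Now set
$$v''_j=\begin{cases}2&\text{if }j\in J_0\cap J_1,\\-4&\text{if }j\in J_0\setminus J_1,\\\max(v_j',8)&\text{if }j\notin J_0\text{ occurs in the edge of a bad block},\\v'_j&\text{otherwise.}\end{cases}$$
In the initial edge, the $r$-th partial sum is at most $-2r$. In a good block, the partial sums have not decreased. In a bad block, all terms but at most one are at least $8$. The exceptional term is at least $-4$, and it equals $2$ if it comes first. The $r$-th partial sum is then at least $2r$. So $v''$ satisfies all edge inequalities with $2\sqrt r$ in place of $\sqrt r$.

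We changed at most $3dL^{-2}$ coordinates, each by at most $K$. With high probability, the mean of the coordinates of $v''$ is therefore at most $1/(2L)$ in absolute value. Subtracting it changes each partial sum by at most $1$ and gives a point of $V$. With high probability, this point is within $\sqrt d(\log d)^{-1/10}$ of $\gamma$.

By Fubini's theorem, with high probability over the edges, the conditional median of $\operatorname{dist}(\gamma,V)$ is at most $\sqrt d(\log d)^{-1/10}$. Gaussian concentration for this $1$-Lipschitz function concludes the proof. ∎

### C.4 The Gaussian cost of the other constraints

We divide the time outside the edges into *bins*. A plain block is cut into $\lceil1/\delta\rceil$ equal bins. In a critical block, first cut the range $u_0<u\le|b|$ into equal *cells* with lengths in $[\delta u_0/2,\delta u_0]$. There are at most $d$ cells. Then group them so that the bin starting at $u$ contains $\lfloor u/u_0\rfloor$ cells, the last bin being possibly shorter.

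A bin starting at $u$ in a critical block has length at most $\delta u$. Every block has $O(\delta^{-1}\log d)$ bins. Let $h_1,\dots,h_q$ be the lengths of all bins.

For $y\in\mathbb R^q$, let $\Omega_y$ be the measure with density $y_i/\sqrt{h_i}$ on bin $i$ and zero on the edges. Let $Y_\beta$ be the compact convex set of $y\in[-K,K]^q$ such that:

- $P_b(|b|;\Omega_y)=c_b$ on every block;
- $P_b(u;\Omega_y)\ge(\sqrt u-\sqrt{u_0})/\log d$ for $u\ge u_0$ on critical blocks;
- $P_b(u;\Omega_y)\ge1-R$ for all $u$ on plain blocks.

**Lemma C.3.** *For each $\beta\in(0,B]$ and $s\in[1/2,2]$, outside an event of negligible probability,*
$$\operatorname{dist}(s\gamma',Y_\beta)^2\le\big(s^2/2+o(1)\big)\,n\log d .$$
*The bounds are uniform in $\beta$ and $s$.*

*Proof.* The set $Y_\beta$ is a product over blocks, so the squared distance is a sum of independent terms. Fix a block and restrict all vectors to its bins, ordered by increasing $u$.

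Call $\sum_{i\le r}\sqrt{h_i}\,y_i$ the *cumulative masses* of $y$. Let $m_*$ be the largest absolute cumulative mass of $s\gamma'$. By Lévy's inequality, $m_*\le e^{-B}R/8$ outside an event of negligible probability. Let $\iota=(\sqrt{h_i})_i$, so that $\Omega_\iota$ has density one on the bins and $\|\iota\|\le1$.

*Plain blocks.* Add to $s\gamma'$ the multiple of $\iota$ that achieves the required total. Its coefficient is $O(R)$. The resulting function $P_b$ is at least $c_b-2m_*\ge1-R$. The squared cost is $O(R^2)=o(\log d)$.

*Spike blocks.* Let $\tilde y$ be the projection of $s\gamma'$ on the cone of vectors with non-negative cumulative masses. We can realise $\gamma'$ as the normalised bin sums of a standard Gaussian vector indexed by the cells. Taking normalised sums is a contraction, and it sends vectors with non-negative partial sums into this cone. By (F2),
$$\mathbb E\|\tilde y-s\gamma'\|^2\le s^2H_d/2 .$$

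Clipping the cumulative masses of $\tilde y-s\gamma'$ to $[0,m_*]$ preserves feasibility and does not increase the norm. By uniqueness of the projection, they already lie in this interval. The averaging property stated after (2) then gives $0\le P_b(u;\Omega_{\tilde y})\le2m_*$.

Let $y^\circ$ correspond to the density $e^B/(2\sqrt u\log d)$ on the bin starting at $u$. It satisfies the inequality required on critical blocks, and $\|y^\circ\|^2=O(1/\log d)$. Choose $t$ so that $\tilde y+y^\circ+t\iota$ has total $c_b$. Since $c_b\ge e^{-B}R$, we have $0\le t\le CR$, so the inequality is preserved. This vector is within $\|\tilde y-s\gamma'\|+CR$ of $s\gamma'$.

*The initial block.* The vector $-(y^\circ+t\iota)$ is feasible for a suitable $t\in[0,CR]$.

By Gaussian concentration, the vectors constructed above have coordinates in $[-K,K]$ outside events of negligible probability. In particular, every factor of $Y_\beta$ is non-empty. Each squared distance thus has a second moment of at most $\mathrm{polylog}$, and the exceptional events contribute negligibly to its mean.

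The means are at most $(s^2/2+o(1))\log d$ for spike blocks, $o(\log d)$ for plain blocks and $\mathrm{polylog}$ for the initial block. By Chebyshev's inequality, the sum exceeds its mean by $n$ with probability at most $\mathrm{polylog}/n$. ∎

### C.5 Conclusion

Condition on edges satisfying Lemma C.2. They are independent of the matrix
$$A_{ij}=\big(N^j(\text{bin }i)-h_i\big)/\sqrt{h_i}.$$

**Step 1: an approximate solution.** Let $x$ be the projection of $\gamma$ on $V$. Outside an event of negligible probability, $\|x\|=(1+o(1))\sqrt d$ and $\langle\gamma,x\rangle=(1+o(1))d$. Given $\gamma$, apply Lemma C.3 with $s=\|x\|/\sqrt d$. The left side of (1) is at most $(\sqrt{\kappa/2}+o(1))d$, so (1) holds because $\kappa<2$.

Take a $\delta$-net of $(0,B]$ with $\mathrm{polylog}$ points. For each point $\beta'$ of the net, choose a minimiser $(v,y)\in V\times Y_{\beta'}$ of $\|r\|^2$, where $r=d^{-1/2}Av-y$. We choose it as a function of $A$ and of the edges. By Lemma B.2 and a union bound, with high probability $\|r\|^2\le\varepsilon_dd$ for all $\beta'$.

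We also need a bound on each $r_i$. Let $(v^{(i)},y^{(i)})$ minimise $\sum_{i'\ne i}r_{i'}^2$, independently of row $i$. Comparing the two minimisation problems gives $|r_i(v,y)|\le|r_i(v^{(i)},y^{(i)})|$. Given the other rows, $d^{-1/2}(Av^{(i)})_i$ is a centred compound Poisson variable with variance at most $K^2$ and jumps at most $K$. By Bernstein's inequality, with high probability $\|r\|_\infty\le K(\log d)^2$ for all $\beta'$.

Let $z_1$ equal $-r_i/\sqrt{dh_i}$ on bin $i$ and zero on the edges. Since $dh_i\ge\delta L/2$, the norm $\|z_1\|_*$ is negligible.

**Step 2: inside the bins.** Let $W^{\mathrm{edge}}$ be the restriction of $W_v$ to the edges. Since $\sum_jv_j=0$, we can write
$$W':=W_v+\sqrt d\,z_1\,ds=W^{\mathrm{edge}}+\Omega_y+\Xi .$$
On each bin, $\Xi$ is $W_v$ minus the uniform measure with the same mass.

With high probability, each bin $i$ contains at most $2dh_i$ events. Given $A$ and the edges, their positions are independent and uniform, and their weights are fixed and at most $K/\sqrt d$ in absolute value. Consider the largest absolute partial mass of $\Xi$ in the bin. By symmetrisation and Doob's inequality, its mean is at most $CK\sqrt{h_i}$. By the bounded differences inequality, it is at most $CK\sqrt{h_i\log d}$, except with probability $d^{-3}$.

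Set $\eta=K\sqrt{\delta\log d}=(\log d)^{-9/2}$. By a union bound and (2), with high probability, for all net points and all $\beta\le B$, the quantity $|P_b(u;\Xi)|$ is at most $C\eta\sqrt u$ on critical blocks and at most $C\eta$ on plain blocks.

**Step 3: all decay rates.** Take $\beta\in(0,B]$ and a net point $\beta'$ within $\delta$ of it. Let $y_b$ denote the coordinates of $y$ in block $b$. Replacing $\beta'$ by $\beta$ changes $P_b(u;\Omega_y)$ by at most $\delta\sqrt u\,\|y_b\|\le C\eta\sqrt u$. It changes $c_b$ by at most $R\delta$.

With high probability, every subinterval of $(0,T]$ of length $(\log d)^2/d$ contains an input event. Suppose that $b$ is critical, that $u\le u_0$, and that $I_b(u)$ contains $l\ge1$ events. Then $u\le2l(\log d)^2/d$. Since $\varphi_b$ varies by at most $Bu_0$ on the edge, the definition of $V$ gives
$$P_b(u;W^{\mathrm{edge}})\ge d^{-1/2}\big(e^{-B}\sqrt l-2LKBu_0\big)\ge c\,\frac{\sqrt{u+1/d}}{\log d}.$$
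Also, $|P_b(u;W^{\mathrm{edge}})|\le2LK/\sqrt d$ for all $u$. Together with the definition of $Y_{\beta'}$, these bounds show that:

- $W'$ satisfies (C1) up to errors $O(\eta)$;
- $W'$ satisfies (C2) with a margin of at least $c\sqrt{u+1/d}/\log d$;
- $W'$ satisfies (C3) with a margin of at least $1/2$.

**Step 4: an exact solution.** Choose $z_2$, constant on each block, so that $W'+\sqrt d\,z_2\,ds$ satisfies (C1) exactly. Then $|z_2|\le C\eta/\sqrt d$. Hence $\|z_2\|_*=O(\eta)$, and $P_b(u;\cdot)$ changes by $O(\eta u)$.

Apply Lemma C.1 to $z=z_1+z_2$. The measure
$$W_{v+w}=W'+\sqrt d\,z_2\,ds+D$$
satisfies (C1). The additional error in $P_b(u;\cdot)$ is $O((\log d)^{-5/2})\sqrt{u+1/d}$, which is smaller than the margins. So $v+w$ satisfies (C1)–(C3). ∎

## Appendix D. Proof of Proposition 3.2

All events of high probability below are defined without reference to $\theta$ or $\beta$. On their intersection, suppose that $\theta=(\mu,\alpha_0,v)$ is a flat direction at some $\beta\le B$, with $v\in\mathbb R^d$. We derive a contradiction.

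Set $\varrho=\beta\mu+\sum_jv_j$. If $[t,t')$ contains no spike, then
$$\lambda^\star_\theta(t')=e^{-\beta(t'-t)}\lambda^\star_\theta(t)+\int_{[t,t')}e^{-\beta(t'-s)}\Big(\varrho\,ds+\sum_jv_j\,(dN^j(s)-ds)\Big).\tag{5}$$
For $2\le k\le n$ and $1\le j\le d$, define
$$Q(u)_{kj}=N^j\big([\tau_k-u\wedge\Delta_k,\tau_k)\big)-u\wedge\Delta_k .$$
A matrix of size at most $d\times d$, with independent centred entries and bounded fourth moments, has expected norm $O(\sqrt d)$ (Latała, 2005). Hence $\mathbb E\|Q(u)\|\le C\sqrt d$ for $u$ in any bounded range.

**Step 1: irregularity bounds the drift.** By Assumption 2(c), we can choose two sets of indices in $\{2,\dots,n\}$, of the same size $\ge cn$, whose $\Delta_k$ lie in the two respective intervals. For $k$ in their union, set
$$\chi_k=\frac{e^{\beta\Delta_k}-1}{\beta},\qquad Z_{kj}=\int_{[\tau_{k-1},\tau_k)}e^{\beta(s-\tau_{k-1})}\,(dN^j(s)-ds).$$
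The underlying intensity vanishes at each spike and then jumps by $\alpha_0$. So (5) gives
$$\alpha_0\mathbf 1+\varrho\chi+Zv=0.\tag{6}$$

Pair the indices of the two sets. Within a pair, the values of $\chi_k$ differ by at least the distance between the intervals. Subtracting the paired equations gives $|\varrho|\sqrt n\le C\|Zv\|$. Then (6) gives $|\alpha_0|\sqrt n\le C\|Zv\|$. In particular $v=0$ would force $\theta=0$, so we may assume that $\|v\|=1$.

Let $\bar u$ bound the selected $\Delta_k$. Integration by parts gives
$$\sup_{\beta\le B}\|Z\|\le C\Big(\|Q(\bar u)\|+\int_0^{\bar u}\|Q(s)\|\,ds\Big).$$
By Markov's inequality, with high probability,
$$\sup_{\beta\le B}\|Z\|\le\sqrt{d\log d},\qquad\text{and hence}\qquad|\varrho|+|\alpha_0|\le C\log d.\tag{7}$$

**Step 2: the backward walks are almost non-negative.** Let $M=\lceil(\log d)^{10}\rceil$ and $u_p=u_0M^p$. Let $p_*$ be the largest index with $u_{p_*}\le1/L$. Then $p_*H_M=(1+o(1))\log d$. Define
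$$\mathcal U=\{iu_p:1\le i\le M,\ 0\le p<p_*\}.$$
For $u\in\mathcal U$, apply (5) on $[\tau_k-u,\tau_k)$ and use $\lambda_\theta^\star(\tau_k-u)\le0$. After integration by parts,
$$e^{-\beta u}(Q(u)v)_k+\beta\int_0^ue^{-\beta s}(Q(s)v)_k\,ds+|\varrho|u\ge0 .$$
With high probability, $\int_0^u\|Q(s)\|\,ds\le u\sqrt d\,\mathrm{polylog}$ for all $u\in\mathcal U$. Using (7) and $u\le1/L$, we obtain
$$\|(Q(u)v)^-\|_1\le ud\,\mathrm{polylog}\le\varepsilon_d\,d\sqrt u,\qquad u\in\mathcal U.\tag{8}$$

**Step 3: they are almost zero.** The points of $\mathcal U$ divide $(0,u_{p_*}]$ into intervals of length at least $u_0$. Let $\mathcal H\subset L^2$ be the space of step functions on these intervals. We use their normalised indicators as an orthonormal basis.

Set $e_u=\mathbf 1_{(0,u]}/\sqrt u$ for $u\in\mathcal U$. Let $\mathcal D$ be the cone generated by these functions, and let $g_*$ be their average, so that $\|g_*\|\le1$. With $K_1=2p_*\sqrt{|\mathcal U|}$, set
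$$V=\big\{g_*+g:\ g\in\mathcal D,\ \|g\|\le K_1\big\}^{n-1},\qquad Y=\{0\}\subset\mathbb R^d .$$

We check (1). Let $\gamma_k$ be standard Gaussian in $\mathcal H$. For $p<p_*$, let $g^{(p)}$ be its projection on the cone generated by $e_{iu_p}$, $i\le M$. This cone is isometric to the one in (F2), so
$$\mathbb E\langle\gamma_k,g^{(p)}\rangle=\mathbb E\|g^{(p)}\|^2=H_M/2 .$$
On $(0,u_p]$, the function $g^{(p)}$ equals $\xi_p/\sqrt{u_p}$. By the formula for isotonic regression, $\xi_p$ is the positive part of the largest initial average of $M$ independent standard Gaussian variables. Doob's inequality for reverse martingales gives $\mathbb E\xi_p^2\le4$.

Since $g^{(p)}$ is supported in $(0,u_{p+1}]$, we have for $p<p'$
$$0\le\langle g^{(p)},g^{(p')}\rangle\le\|g^{(p)}\|\,\xi_{p'}\,M^{-(p'-p-1)/2}.$$
These cross terms have total expectation $O(p_*\sqrt{H_M})=o(\log d)$. Thus, for $g_k=\sum_pg^{(p)}$, both $\mathbb E\langle\gamma_k,g_k\rangle$ and $\mathbb E\|g_k\|^2$ equal $(1/2+o(1))\log d$.

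As $\|g_k\|\le p_*\|\gamma_k\|$, all the $\|g_k\|$ are at most $K_1$, except with probability $ne^{-|\mathcal U|/2}$. Take $x=(g_*+g_k)_k$. By Chebyshev's inequality, outside an event of negligible probability,
$$\langle\gamma,x\rangle=(\kappa/2+o(1))d,\qquad\|x\|^2=(\kappa/2+o(1))d,\qquad\|\gamma'\|^2=(1+o(1))d .$$
Since $\kappa>2$, this gives $\|x\|\|\gamma'\|<\langle\gamma,x\rangle$, which is (1).

Place the intervals defining $\mathcal H$ backwards from each $\tau_k$. They are disjoint for large $d$. Apply Lemma B.2 to their standardised counts, with one row per input. A point of $V$ has the form $(\sum_u\pi_{k,u}e_u)_k$, with $|\mathcal U|^{-1}\le\pi_{k,u}\le K_1+1$. The upper bound holds because the $e_u$ are non-negative functions of unit norm. So, with high probability, there are such coefficients for which
$$\Big\|\sum_{u\in\mathcal U}u^{-1/2}Q(u)^\top\pi_{\cdot,u}\Big\|\le\varepsilon_dd .$$
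Take the scalar product with $v$, and use (8) to control the negative terms. This yields
$$\|Q(u)v\|_1\le\varepsilon_d\,d\sqrt u,\qquad u\in\mathcal U.\tag{9}$$

**Step 4: the vector $v$ is almost sparse.** Let $h=u_{p_*-1}$, so that $h\ge1/(LM^2)=d^{-o(1)}$. The $(n-1)M$ vectors
$$X_{k,i}=h^{-1/2}\big(Q(ih)-Q((i-1)h)\big)_{k,\cdot},\qquad 1\le i\le M,$$
are independent copies of a vector $X$ with independent standardised Poisson$(h)$ coordinates. By (9), the average of the $|\langle X_{k,i},v\rangle|$ is negligible.

By (F3), the largest deviation of this average from its mean, over all unit vectors, has expectation at most $4\sqrt{d/((n-1)M)}=O((\log d)^{-9/2})$. Hence, with high probability,
$$\mathbb E_X|\langle X,v\rangle|\le(\log d)^{-4}.$$

Write $v=v'+v''$, where $v'_j=v_j\mathbf 1_{|v_j|\le\sqrt h}$. Apply Lemma B.1 on $\{1,\dots,d\}$, with $\nu$ equal to $h$ times the counting measure, $g=v/\sqrt h$ and $z=v'/\sqrt h$. This gives the first bound below, and the other two follow from $\|v\|=1$:
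$$\|v'\|^2\le3(\log d)^{-4},\qquad\|v''\|^2\ge1/2,\qquad\|v''\|_1\le h^{-1/2}=d^{o(1)}.$$

**Step 5: contradiction.** The entries of $Z$ are independent and centred, with bounded moments of every order. Moreover $\mathbb EZ^\top Z=\varsigma^2I$, with $\varsigma^2\ge cn$.

With high probability, for all $\beta\le B$, all entries of $Z^\top Z-\varsigma^2I$, $Z^\top\mathbf 1$ and $Z^\top\chi$ are $O(n^{2/3})$. Indeed, for one entry and one $\beta$, Rosenthal's inequality bounds the probability of exceeding $n^{2/3}$ by any negative power of $d$. We take a union bound over the entries and over a grid of mesh $d^{-2}$. With high probability, all counts involved are at most $(\log d)^2$. The entries are then $d^2$-Lipschitz in $\beta$, which extends the bound from the grid to $(0,B]$.

It follows that $\|Zv''\|^2\ge cn-n^{2/3}d^{o(1)}\ge cn/2$. On the other hand, (7) gives
$$\|Zv'\|\le C\sqrt d\,(\log d)^{-3/2}=o(\sqrt n).$$
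Taking the scalar product of (6) with $Zv''$, and using (7) again, we get
$$\|Zv''\|^2\le n^{2/3}d^{o(1)}+o(\sqrt n)\,\|Zv''\|.$$
This contradicts the lower bound for large $d$. ∎

## Appendix E. Proof of Proposition 3.3

On $(0,T)$, set $\psi_0(s)=(1-e^{-\beta(T-s)})/\beta$, and $\psi_k(s)=e^{-\beta(\tau_k-s)}\mathbf 1_{s<\tau_k}$ for $1\le k\le n$. Suppose that the matrix $(\int\psi_k\,dN^j)_{0\le k\le n,\,1\le j\le d}$ has rank $n+1$. Then we can vary $\alpha_1,\dots,\alpha_d$ so that $\int_0^T\lambda^\star_\theta\to-\infty$ while every $\lambda^\star_\theta(\tau_k)$ equals $1$. So $\ell^{\mathrm{app}}$ is unbounded, and it remains to study the rank.

The $\psi_k$ are linearly independent. Their span consists of the functions $g$ equal to $x_0+x_ke^{\beta s}$ on $(\tau_{k-1},\tau_k)$, with $x\in\mathbb R^{n+1}$. Condition on the numbers of events of $N^j$ in these intervals. If some event lies in an interval with $x_k\neq0$, then $\int g\,dN^j$ has no atom. Otherwise it equals $x_0N^j((0,T])$. Consequently,
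$$\mathbb P\Big(\int g\,dN^j=0\Big)=e^{-|\operatorname{supp}g|}.$$

Reveal the inputs one at a time. Suppose that the functions annihilated so far form a space of dimension $r\ge1$. A generic element of this space is supported on at least $\min(r,n)\ge r/2$ intervals, each of length at least $a$. The next input therefore fails to increase the rank with probability at most $e^{-ar/2}$.

The expected total number of such failures is at most $\sum_{r\ge1}(e^{ar/2}-1)^{-1}$, which is finite and independent of $n$. Since $d-n\to\infty$, Markov's inequality shows that the rank is $n+1$ with high probability. ∎
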